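# Restoration limits for impulse and mixed Gaussian-impulse noise when overlapping patches share a subspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much can be gained by constraining impulse noise on the whole image instead of on each patch. We assume that all $w\times w$ patches of a clean image of side $2N+1$ lie in one proper subspace and that the impulses are adversarial. Errors are measured away from the border. The global constraint then removes either $\Theta(N)$ impulses or a constant fraction of all pixels, and nothing in between occurs. The second case holds exactly when the filters annihilating the subspace have no common line factor. In that case the fraction can be taken to depend only on $w$, and restoration needs polynomially many arithmetic operations. We also settle this case when bounded noise is added to a small fixed fraction of impulses. If the greatest common divisor of the filters has no zero on the unit torus, the noise amplification is bounded. Otherwise it is exponential in $N$ for every estimator, and the same lower bound holds for Gaussian noise. The main tool is a unique continuation inequality for every planar filter without line factors.

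## 1 Introduction

Impulse noise replaces some pixels of an image by unrelated values. It often comes together with small dense noise, usually modelled as Gaussian. Patch-based methods remove both by requiring each patch to be well represented in a dictionary $\mathbf D$. Filipović and Jukić [6] apply mixed soft-hard thresholding, separately on every noisy patch $\mathbf u$, to

$$\min_{\mathbf x,\mathbf f}\ \tfrac12\|\mathbf u-\mathbf D\mathbf x-\mathbf f\|_2^2+\lambda_1\|\mathbf x\|_1\quad\text{subject to}\quad\|\mathbf f\|_0\le\lambda_2. \tag{1}$$

(We omit their mask of previously detected pixels.) They remark that the overlap of the patches would allow a global regularization of $\mathbf f$, and they leave this option aside. We ask how far it, or any other method, can improve on patchwise restoration. We first recall the closest work.

In [10], deterministic recovery thresholds were proved for a single sparse vector with sparse corruptions. They can be applied to each patch, but they do not use the overlap. In [1], signals all of whose overlapping patches are sparse were studied, along with the relation between local and global processing.

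In [7], impulses were removed by exploiting annihilating filters, which make the matrix of patches rank deficient. This is the image model used below. The related guarantees in [5] concern incoherent sums of few exponentials with randomly placed corruptions. Our models can have dimension of order $N$, and we assume neither incoherence nor randomness.

The closest mathematical result is in [4]. There, a discrete harmonic function bounded on most of a square was shown to obey a small exponential bound on a smaller concentric square. In particular, if it vanishes on most of the square, it vanishes near the centre. Versions for a three-term filter and for Laplacians on periodic planar graphs were given in [9] and [3]. We know of no such result for general filters. Over finite fields the picture is different, because local constraints admit fractal solutions [12].

In this paper, the sparsity prior is idealized as follows: the atoms used by the image span a proper subspace of the patch space. For each such subspace, we decide whether order $N$ or order $N^2$ adversarial impulses can be removed from the central part of the image (Proposition 1). In the second case, we decide whether additional dense noise is harmless or exponentially amplified (Proposition 2), and we give a polynomial algorithm for pure impulse noise (Proposition 3).

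The underlying inequality, Lemma 3, extends the exponential bound of [4] to all filters without line factors, and that condition is necessary. The scheme of its proof is taken from [4]: enlarge a region of small values across its sides, and combine this with a covering argument. To handle arbitrary filters, we add an error-locator argument in the style of [11], an elimination identity, and an auxiliary polygon reminiscent of those used in bootstrap percolation [2].

### 1.1 Notation and organization of the paper

Let $B_R=\{z\in\mathbb Z^2:|z|_\infty\le R\}$. Images are real functions on $B_N$, extended by zero when necessary. A Laurent polynomial $h=\sum_q h_qZ^q$, where $Z^q=X^{q_1}Y^{q_2}$, acts as the filter

$$(hg)(z)=\sum_q h_q\,g(z+q).$$

Its *reach* is the largest $|q|_\infty$ with $h_q\ne0$, and its norm is $\|h\|_1=\sum|h_q|$. Its *Newton polygon* is the convex hull of its exponents. Divisibility is understood among complex Laurent polynomials, so monomials are units. Constants $C,c>0$ may depend on the filter or subspace at hand and may change from line to line.

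Section 2 contains the results and their proofs. Section 3 gives examples, and Section 4 concludes.

## 2 Main

We describe the model, prove an inequality for sparse arrays, and apply it first to impulse noise and then to mixed noise.

### 2.1 Image model and global formulation

Let $P=\{0,\dots,w-1\}^2$ with $w\ge2$, and put $m=w^2$. The patch of $y$ at $z$ is $\mathcal R_zy=(y(z+q))_{q\in P}$, defined when $z+P\subset B_N$. For a proper subspace $V\subset\mathbb R^P$, let $\mathcal M_N(V)$ be the space of images whose patches all lie in $V$. We observe

$$u=y+f+\nu,\qquad y\in\mathcal M_N(V),\quad\|f\|_0\le s,\quad\|\nu\|_\infty\le\sigma .$$

The amplitudes of $y$ and $f$ are unrestricted. The best possible error on the central square is

$$\mathcal E_N(s,\sigma)=\inf_{\hat y}\ \sup_{y,f,\nu}\ \max_{z\in B_{N/2}}|\hat y(u)(z)-y(z)|,$$

where the infimum runs over all estimators. When $V$ is the range of $\mathbf D$, the global counterpart of (1) with $\lambda_1=0$ is

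$$\min_{f,(\mathbf x_z)}\ \tfrac12\sum_z\|\mathcal R_z(u-f)-\mathbf D\mathbf x_z\|_2^2\quad\text{subject to}\quad\|f\|_0\le s. \tag{2}$$

Its output is $u-f$. Overcomplete dictionaries are discussed in Section 3.

For comparison, consider an estimator whose value at $z$ depends only on $z+B_R$. Unless all model images vanish at $z$, it is defeated by $(2R+1)^2$ impulses, which can set the whole window to zero. Solving (1) on every patch and averaging has $R=w-1$. It therefore tolerates only a bounded number of adversarial impulses, however large the image is.

We identify the vectors of $V^\perp$ with filters supported in $P$. Let $h_V$ be their greatest common divisor, chosen real and supported in $P$. Following the terminology of [8], a *line factor* is a factor $Z^v-\alpha$ with $v\in\mathbb Z^2$ primitive and $\alpha\in\mathbb C\setminus\{0\}$. We call $V$ *line-free* if it is proper and $h_V$ has no line factor.

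We use two standard facts.

**(F1)** Line factors are irreducible, so a product of polynomials without line factors has none. Newton polygons add under multiplication. Hence, if a polynomial with a two-dimensional Newton polygon is divisible by $Z^v-\alpha$, the polygon has two edges parallel to $v$.

**(F2)** If $a,b$ are coprime and have reach at most $r$, then some combination $\alpha a+\beta b$ is a nonzero polynomial in $Y$ alone. The reaches of $\alpha,\beta$ are bounded in terms of $r$, and they are real if $a,b$ are. The same holds with $X$ in place of $Y$. This is elimination by resultants.

### 2.2 An inequality for sparse arrays

The argument has three steps. We treat a single row, then cross one straight edge, and finally enlarge a polygon. In this subsection, the constants hidden in $O(\cdot)$ depend only on the reach of the filter.

**Lemma 1** *Let $r,n\ge1$, and let $p(X)$ be a polynomial of degree at most $r$ with $p(0)\neq0$. If $f:\mathbb Z\to\mathbb C$ has at most $n$ nonzero values in $[1,2rn]$, then*

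$$|f(0)|\le C^n\max_{0\le t\le rn}|(p^nf)(t)|.$$

**Proof.** Choose distinct integers $a_1,\dots,a_n\in[1,2rn]$ that include all nonzero positions in this interval. Put $f_i(t)=f(t)\prod_{l\le i}(t-a_l)$. For any polynomial filter $\pi$ we have $\pi((t-a)f)=(t-a)\,\pi f+(X\pi')f$. In particular,

$$p^{k+1}\big((t-a)f\big)=(t-a)\cdot p(p^kf)+(k+1)(Xp')(p^kf). \tag{3}$$

Let $M_i$ be the maximum of $|p^{n+i}f_i|$ on $[0,r(n-i)]$. By (3), $M_{i+1}\le4rn\|p\|_1M_i$ for $i<n$. Since $f_n$ vanishes on $[1,2rn]$,

$$M_n=|p(0)|^{2n}|f(0)|\prod_l a_l\ \ge\ |p(0)|^{2n}|f(0)|\,n!.$$

The claim follows from $n^n\le e^nn!$. □

In the next lemma, points are written $(t,j)$, and $j$ is the row index.

**Lemma 2** *Let $h=p(X)+b(X,Y)$ have reach at most $r\ge1$ and no line factor. Assume that $p$ is a polynomial with $p(0)\ne0$ and that $b$ contains only negative powers of $Y$. There is an integer $K=K(r)\ge4r$ with the following property. Let $1\le J\le n-r$, and suppose that*

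- *$|hg|\le1$ on $B_{Kn}$;*
- *$|g|\le1$ on the lower half $\{j\le0\}$ of $B_{Kn}$;*
- *each of the rows $J+1,\dots,J+r$ of $B_{Kn}$ contains at most $n$ nonzero values of $g$.*

*Then $|g(t,j)|\le C^n$ for $|t|\le n$ and $1\le j\le J$.*

**Proof.** We have

$$p^n=(-b)^n+c_nh,\qquad c_n=\sum_{k=0}^{n-1}p^k(-b)^{n-1-k}. \tag{4}$$

The filters $b^n$ and $c_n$ have reach at most $rn$ and norm at most $C^n$. On rows $j\le n$, the filter $b^n$ reads only rows of nonpositive index. Thus $|p^ng|\le C^n$ for $1\le j\le n$ and $|t|\le(K-r)n$. Applying Lemma 1 to translates of the rows $J+1,\dots,J+r$ gives $|g|\le C^n$ on these rows for $|t|\le(K-2r)n$.

Let $G$ equal $g$ on rows $1,\dots,J$ and zero elsewhere. Then $hG$ vanishes outside rows $1,\dots,J+r$. On these rows, $hg-hG$ involves only values of $g$ on rows $1-r,\dots,0$ and $J+1,\dots,J+r$. Consequently,

$$|hG(t,j)|+|p^nG(t,j)|\le C^n\qquad\text{for }|t|\le(K-3r)n,\ j\in\mathbb Z. \tag{5}$$

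Every irreducible factor of $p$ is a line factor, so $p$ and $h$ are coprime. By (F2), after multiplication by a unit,

$$\rho=\alpha p+\beta h=1+\sum_{i\ge1}\rho_iY^{-i}.$$

Hence $\rho^n=\alpha^np^n+\beta_nh$, where $\alpha^n$ and $\beta_n$ have reach $O(n)$ and norm at most $C^n$. If $K$ is large in terms of $r$, then (5) gives $|\rho^nG(t,j)|\le C^n$ for $|t|\le n$ and all $j$.

Choose $\Lambda\ge1$ with $\sum_i|\rho_i|\Lambda^{-i}\le1/2$. On a fixed column $t$, use the norm $\|G\|_*=\sup_j\Lambda^{-j}|G(t,j)|$. Applying $\rho$ reduces this norm by at most a factor of two. Since $\rho^nG$ vanishes for $j\le0$, we get $\|G\|_*\le2^nC^n$. Therefore $|G(t,j)|\le(2\Lambda C)^n$ for $j\le J$. □

**Lemma 3** *Let $h\neq0$ have reach at most $r$ and no line factor. There are $A=A(r)$ and $C=C(h)$ such that every $g:\mathbb Z^2\to\mathbb C$ with at most $s\ge1$ nonzero values satisfies*

$$|g(z)|\le e^{C\sqrt s}\max_{z+B_{A\sqrt s}}|hg|\qquad\text{for all }z\in\mathbb Z^2. \tag{6}$$

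**Proof.** The claim is trivial for a monomial. If the Newton polygon were a segment, $h$ would have a line factor. So we may assume that the polygon is two-dimensional.

Translate it by a real vector to a polygon $Q$ with $0$ in its interior, and let $S\subset Q$ be the translated set of exponents. There are finitely many supports of reach at most $r$, so all geometric constants below depend only on $r$. By scaling, it suffices to prove $|g(z)|\le e^{C\sqrt s}$ when $|hg|\le1$ on $z+B_{A\sqrt s}$.

*Choice of a centre.* Let $\eta>0$ be a small constant, fixed below. Call $x\in\mathbb Z^2$ *good* if $x+B_R$ contains at most $\eta R^2$ nonzero values of $g$ for every integer $R\ge1$.

Each bad point has a square that violates this condition, and there are finitely many such squares. Select disjoint ones greedily, in order of decreasing radius. Every bad point lies within distance $2R$ of the centre of a selected square of radius $R$. Hence the number of bad points is at most

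$$\sum(4R+1)^2\le25\sum R^2\le25s/\eta .$$

It follows that more than half of the points within distance $\lceil4\sqrt{s/\eta}\rceil$ of $z$ are good. Take one of them as the origin, and put

$$M(\tau)=\max\Big(1,\ \max_{\tau Q\cap\mathbb Z^2}|g|\Big).$$

We will find $\delta\in(0,1)$ and $\tau_0\ge1$, depending only on $r$, such that

$$M((1+\delta)\tau)\le C^\tau M(\tau)\qquad\text{for }\tau\ge\tau_0. \tag{7}$$

This step uses the bound on $hg$ only within distance $O(\tau)$ of the origin.

*The middle of an edge.* Fix an edge of $Q$ with midpoint $\mu$. Choose a basis of $\mathbb Z^2$ whose first vector is parallel to this edge and whose second vector points outward. In these coordinates, and after multiplication by a monomial, $h$ has the form required in Lemma 2. We enlarge $r$ so that it bounds the resulting reach for every edge.

Centre these coordinates at a lattice point on the inner side of the edge of $\tau Q$, within distance $O(1)$ of $\tau\mu$. Let $n=2r\lfloor\delta_1\tau\rfloor$. If $\delta_1$ is small and $\tau_0$ is large, the lower half of the coordinate square $B_{2Kn}$ lies in $\tau Q$. If $\eta$ is small enough, this square contains at most $n^2/(8r)$ nonzero values.

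Split the rows $n/2+1,\dots,n$ into $n/(2r)$ blocks of $r$ consecutive rows. At least three quarters of the blocks contain at most $n$ nonzero values. Apply Lemma 2 to $g/M(\tau)$ with one of these blocks. It gives

$$|g(t,j)|\le C^\tau M(\tau)\qquad\text{for }|t|\le n,\ |j|\le n/2. \tag{8}$$

*The remaining points.* Every lattice point $x$ of $(1+\delta)\tau Q\setminus\tau Q$ can be written as

$$x=av+b\mu,\qquad a,b\ge0,\quad\tau<a+b\le(1+\delta)\tau,$$

where $\mu$ is the midpoint of an edge of $Q$ and $v$ is an endpoint of that edge. If $a<2$, then $x$ is within $O(1+\delta\tau)$ of $\tau\mu$. For small $\delta$ and large $\tau_0$, it is covered by (8).

If $a\ge2$, we place the filter so that its vertex $v$ falls on $x$. This gives

$$|g(x)|\le C\max\Big(1,\ \max_{q\in S\setminus\{v\}}|g(x-v+q)|\Big). \tag{9}$$

The points $x-v+q=(a-1)v+b\mu+q$ lie in $(a+b)Q$, so they stay in $(1+\delta)\tau Q$.

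To bound the depth of this recursion, let $Q'$ be the convex hull of $Q$ and all the points $(1+\kappa)\mu$. For small $\kappa>0$, its edges are the segments $[v,(1+\kappa)\mu]$. Its gauge $\phi(x)=\min\{\theta\ge0:x\in\theta Q'\}$ is subadditive and satisfies

$$\phi(av+b\mu)=a+\frac{b}{1+\kappa}\qquad(a,b\ge0).$$

Thus $\phi<1$ on $Q$ except at its vertices. For $q\in S\setminus\{v\}$, the point $(v+q)/2$ is not a vertex. So $\phi(v+q)\le2-\gamma$ for a constant $\gamma>0$, and

$$\phi(x-v+q)\le\phi\big((a-2)v+b\mu\big)+\phi(v+q)\le\phi(x)-\gamma .$$

After $O(\tau)$ applications of (9), every branch has therefore reached $\tau Q$ or a point covered by (8). This proves (7).

*Conclusion.* Take $\eta$ so small that a good origin also forces $g=0$ on $\tau_0Q$. Then $M(\tau_0)=1$. Iterate (7) along $\tau_0(1+\delta)^i$ until the polygon contains $z$, which happens at a scale $O(\sqrt s)$. The exponents form a geometric series, so $|g(z)|\le e^{C\sqrt s}$. All values of $hg$ that were used lie within distance $O(\sqrt s)$ of $z$. This determines $A$. □

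### 2.3 Impulse noise

A subspace can have many annihilating filters. The next lemma combines them into one.

**Lemma 4** *Let $V$ be line-free. There are real polynomials $R_1(X)$ and $R_2(Y)$, with nonzero constant terms, such that*

$$H=h_V\cdot(XR_1+YR_2)$$

*has no line factor, and $h_VR_1y=h_VR_2y=Hy=0$ on $B_{N-A_0}$ for all $y\in\mathcal M_N(V)$. The reaches of these filters and the constant $A_0$ are bounded in terms of $w$.*

**Proof.** The elements of the real vector space $V^\perp/h_V$ have no common factor. Pick a nonzero element $a$. For each irreducible factor of $a$, the elements divisible by it form a proper subspace. An element $b$ outside these finitely many subspaces is coprime to $a$.

By (F2), there are combinations $R_1(X)$ and $R_2(Y)$ of $a$ and $b$. After multiplying them by suitable Laurent polynomials in one variable, we may assume that they have nonzero constant terms and distinct positive degrees $d_1,d_2$. The filters $h_Va$ and $h_Vb$ annihilate every patch of $y$, which gives the stated equations.

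The Newton polygon of $XR_1+YR_2$ has vertices $(1,0)$, $(1+d_1,0)$, $(0,1+d_2)$ and $(0,1)$. No two of its edges are parallel. By (F1), $H$ has no line factor. □

**Proposition 1** *There is a constant $A=A(w)$ such that the following statements hold for $s\ge1$.*

*(i) Let $V$ and $V'$ be line-free. If $y\in\mathcal M_N(V)$ and $y'\in\mathcal M_N(V')$ differ in at most $2s$ pixels, then they agree on $B_{N-A\sqrt s}$. In particular, $\mathcal E_N(s,0)=0$ for $s\le N^2/(4A^2)$.*

*(ii) If $V$ is proper but not line-free, then $\mathcal E_N(s,0)=0$ for $s\le N/(4w)$, whereas $\mathcal E_N(N+1,0)=\infty$.*

*In both cases, the zero error is attained by every global minimizer of (2).*

**Proof.** (i) Let $H$ and $H'$ be given by Lemma 4. Their product has no line factor, and $HH'(y-y')$ vanishes at all points of $B_N$ outside a frame whose width depends only on $w$. Lemma 3, with $2s$ in place of $s$, gives the first claim.

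When $\sigma=0$, the minimum of (2) is zero. The output of any minimizer is then a model image that differs from $y$ in at most $2s$ pixels. This gives the claims about $\mathcal E_N$ and (2).

(ii) Let $g\in\mathcal M_N(V)$ be nonzero somewhere in $B_{N/2}$. Take a nonzero filter in $V^\perp$, and place its lexicographically smallest exponent on a nonzero pixel in $B_{N-w}$. The filter must cover another nonzero pixel, which is lexicographically larger and at distance less than $w$. Repeating this until we leave $B_{N-w}$, we find more than $N/(2w)$ nonzero pixels. The first claim now follows as in (i).

Suppose that $Z^v-\alpha$ divides $h_V$. Set $g(kv)=\operatorname{Re}\alpha^k$ for $k\in\mathbb Z$, and $g=0$ elsewhere. Every filter in $V^\perp$ is real and divisible by $Z^v-\alpha$, so it annihilates $g$. Also $g(0)=1$, and $g$ has at most $2N+1$ nonzero values in $B_N$.

Write $g=g_1+g_2$ on $B_N$ with $\|g_i\|_0\le N+1$. The observation $tg_1=tg-tg_2$ is consistent with both clean images $0$ and $tg$. Letting $t\to\infty$ proves the lower bound. □

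The line-supported array in part (ii) also shows that (6) fails for every filter with a line factor. To see this, truncate the complex array $\alpha^k$ to $|k|\le s/3$ and let $s\to\infty$.

### 2.4 Mixed noise

Exact recovery need not be stable. We construct model images that are exponentially small outside a thin strip. We write $\mathbb T^2=\{|X|=|Y|=1\}$.

**Lemma 5** *Suppose that $h_V$ has a zero on $\mathbb T^2$, and let $0<\varepsilon\le1$. There is $c=c(V,\varepsilon)>0$ such that, for all large $N$, some $g\in\mathcal M_N(V)$ has $g(0)=1$ and $|g|\le e^{-cN}$ outside a set of at most $\varepsilon N^2$ pixels.*

**Proof.** Let $\zeta$ be the zero. By Puiseux's theorem, the curve $h_V(\zeta_1e^{\chi_1},\zeta_2e^{\chi_2})=0$ has an analytic branch through $\chi=0$. After possibly exchanging the coordinates, it has the form

$$\chi(\theta)=\big(\theta^k,\ a\theta^k+O(\theta^{k+1})\big),\qquad k\ge1,\ a\in\mathbb C.$$

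Put $\ell(z)=z_1+az_2$. For small $\xi$, define

$$W_\xi(z)=\frac1k\sum_{\theta^k=\xi}\zeta^z e^{\chi(\theta)\cdot z}=\zeta^ze^{\xi\ell(z)}G_z(\xi),$$

where roots are counted with multiplicity. Averaging over the roots makes $G_z$ holomorphic on a disc $|\xi|\le R_0$ that does not depend on $z$. We have $G_0\equiv1$ and

$$|G_z(\xi)|\le\exp\big(CN|\xi|^{1+1/k}\big)\qquad\text{for }z\in B_N. \tag{10}$$

The filter $h_V$ annihilates $W_\xi$, and hence also all its derivatives in $\xi$.

Let $\delta=\varepsilon/10$ and $\mathcal K=\{\omega\in\mathbb C:|\omega|\le2+|a|,\ |\operatorname{Re}\omega|\ge\delta\}$. The compact set $\mathcal K\cup\{0\}$ has connected complement. By Runge's theorem, there is a polynomial $F$, of some degree $d\ge1$, with $F(0)=1$ and $|F|\le1/4$ on $\mathcal K$.

Take $n=\lfloor\beta N\rfloor$ with $\beta>0$ small, let $T=F^n$, and set

$$g(z)=T(N^{-1}\partial_\xi)W_\xi(z)\Big|_{\xi=0}=\zeta^z\sum_{j=0}^{nd}\frac{T^{(j)}(\ell(z)/N)}{j!}\,\frac{G_z^{(j)}(0)}{N^j}. \tag{11}$$

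Then $h_Vg=0$ and $g(0)=1$.

Suppose that $z\in B_N$ and $|\operatorname{Re}\ell(z)|\ge2\delta N$. The disc of radius $\delta$ about $\ell(z)/N$ lies in $\mathcal K$, so Cauchy's estimate gives

$$|T^{(j)}(\ell(z)/N)|/j!\le4^{-n}\delta^{-j}.$$

Let $R=2nd/(\delta N)$, which is at most $R_0$ for small $\beta$. By (10) and the inequality $j!\le(nd)^j$,

$$|G_z^{(j)}(0)|\le(nd/R)^j\exp\big(CNR^{1+1/k}\big).$$

Substituting both bounds into (11), we obtain

$$|g(z)|\le4^{-n}\exp\Big(\frac{2Cd}{\delta}R^{1/k}\,n\Big)\sum_{j\ge0}2^{-j}.$$

Since $R\le2\beta d/\delta$, this is at most $2^{1-n}$ when $\beta$ is small enough.

The excluded strip contains at most $(2N+1)(4\delta N+1)$ pixels, which is less than $\varepsilon N^2$ for large $N$. The real part of $g$ has all the required properties. □

**Proposition 2** *Let $V$ be line-free. There are $\varepsilon_0>0$ and $C$, depending on $V$, such that the following holds for $0<\varepsilon\le\varepsilon_0$, $s=\lfloor\varepsilon N^2\rfloor$, $\sigma>0$ and $N\ge N_0(V,\varepsilon)$.*

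*(i) If $h_V$ has no zero on $\mathbb T^2$, then $\mathcal E_N(s,\sigma)\le C\sigma$.*

*(ii) If $h_V$ has a zero on $\mathbb T^2$, then for some $c=c(V,\varepsilon)>0$,*

$$\sigma e^{cN}\le\mathcal E_N(s,\sigma)\le\sigma e^{C\sqrt\varepsilon N}.$$

*In case (ii), suppose instead that $\nu$ has independent $\mathcal N(0,\sigma^2)$ entries. Then for every estimator there are $y$ and $f$ for which the error at the central pixel is at least $\sigma e^{cN}$ with probability at least $1/3$.*

**Proof.** *The general upper bound.* Let $\hat y$ be any model image that is within $\sigma$ of $u$ outside at most $s$ pixels. The clean image is one candidate. The error $g=\hat y-y$ satisfies $|g|\le2\sigma$ outside a set $E$ of at most $2s$ pixels.

With $H$ from Lemma 4, we have $|H(g1_E)|=|H(g1_{E^c})|\le C\sigma$ on $B_{N-A_0}$. For small $\varepsilon_0$, Lemma 3 gives

$$|g|\le\sigma e^{C\sqrt\varepsilon N}\qquad\text{on }B_{3N/4}. \tag{12}$$

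*Part (i).* We first show that $|h_Vg|\le C\sigma$ on $B_{3N/4}$. By Lemma 4, $h_Vg$ satisfies a fixed linear recurrence in each coordinate. On $B_{N-A_0}$ it therefore has the form

$$(h_Vg)(z)=\sum_\zeta\pi_\zeta(z)\,\zeta^z .$$

Here $\zeta$ runs over pairs of roots of $R_1$ and $R_2$, and each polynomial $\pi_\zeta$ has degree less than $d=\max(d_1,d_2)$ in each variable. By the Chinese remainder theorem, each term is obtained from the sum by a fixed filter. So, on $B_{7N/8}$, each term has modulus at most $C\sigma$ outside at most $Cs$ exceptional pixels.

Fix $\zeta$ and $z\in B_{3N/4}$. One of the four axis-parallel squares of side $\lfloor N/8\rfloor$ with corner $z$ satisfies $|\zeta^{z'}|\ge|\zeta^z|$ at all its points $z'$. At its nonexceptional points, $|\pi_\zeta(z')|\le C\sigma/|\zeta^z|$.

For small $\varepsilon_0$, at most a quarter of this square is exceptional. Hence at least half of its rows are at least half nonexceptional. Each such row contains $d$ nonexceptional points at mutual distance at least $cN$, and $d$ of these rows are at mutual distance at least $cN$. Lagrange interpolation along the rows, and then along the column of $z$, gives $|\pi_\zeta(z)\zeta^z|\le C\sigma$. Summing over $\zeta$ proves the bound on $h_Vg$.

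Since $h_V$ has no zero on $\mathbb T^2$, the Fourier coefficients of $1/h_V$ decay exponentially. Put $\tilde g=g1_{B_{3N/4}}$, and write $\tilde g=h_V^{-1}(h_V\tilde g)$. We have $|h_V\tilde g|\le C\sigma$ on $B_{3N/4-w}$, and (12) controls it elsewhere. Thus, on $B_{N/2}$,

$$|g|\le C\sigma+C\sigma e^{C\sqrt\varepsilon N-cN},$$

where $c$ depends only on $V$. This proves (i) for small $\varepsilon_0$.

*The lower bound in (ii).* Take $g$ and its exceptional set $E$ from Lemma 5, with constant $c_1$. Compare the two pairs

$$(y,f)=(0,0)\qquad\text{and}\qquad(y,f)=(tg,\,-tg1_E).$$

The clean images differ by $t$ at the centre, while the sums $y+f$ differ by at most $te^{-c_1N}$ at every pixel. For $t=\sigma e^{c_1N}$, bounded noise can make the two observations identical. Hence $\mathcal E_N(s,\sigma)\ge t/2$.

For Gaussian noise, take $t=\sigma e^{c_1N}/(4N+2)$. The two means then differ by at most $\sigma/2$ in Euclidean norm, so the two laws have total variation distance at most $1/4$. Under one of them, the error is at least $t/2$ with probability at least $3/8$. Any $c<c_1$ works for large $N$. □

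The upper bounds also hold for Gaussian noise, with probability tending to one, if $2\varepsilon\le\varepsilon_0$ and $\sigma$ is replaced by $C_\varepsilon\sigma$. Indeed, for a suitable $C_\varepsilon$, at most $\varepsilon N^2$ noise values exceed $C_\varepsilon\sigma$ with such probability, and these can be counted as impulses.

### 2.5 Implementation details

Problem (2) is combinatorial, but for pure impulse noise no search over supports is needed.

**Proposition 3** *Fix a line-free $V$ and let $\sigma=0$. Given $u$ and $s\ge1$, the clean image on $B_{N-A\sqrt s}$ can be computed with $N^{O(1)}$ exact arithmetic operations and comparisons. Here $A$ depends only on $w$.*

**Proof.** With $H$ from Lemma 4, the array $Hf=Hu$ is known on $B_{N-A_0}$. To find $f(z)$, we follow the proof of Lemma 3 with $g=f$ and $h=H$.

Suppose first that the chosen centre is good, so that $f=0$ on $\tau_0Q$. Assume that $f$ is known on $\tau Q$, and use the coordinates of one edge. By (4), we can compute $p^nf$ on rows $1,\dots,n$ for $|t|\le(2K-r)n$.

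Consider a block that contains at most $n$ nonzero values. For each of its rows, find a nonzero polynomial $\Pi(t)$ of degree at most $n$ such that

$$p^{2n}(\Pi f)=0\quad\text{on }[-Kn,(K+2r)n].$$

By (3), this is a linear system for $\Pi$ whose coefficients can be computed from $p^nf$. A polynomial vanishing at the impulses of the row is a solution. For any solution, Lemma 1 with $2n$ in place of $n$ shows that $\Pi f=0$ on $[-Kn,Kn]$. The roots of $\Pi$ therefore include all impulses in this interval.

Next, solve the linear system for an array $f'$ that satisfies three conditions on $B_{Kn}$:

- $Hf'=Hf$;
- $f'=f$ on the lower half;
- in each row of the block, $f'$ vanishes away from the roots just found.

The array $f$ is a solution. Applying Lemma 2 to all multiples of $f'-f$ shows that $f'=f$ for $|t|\le n$ and $1\le j\le n/2$.

We do this for every block and take a majority vote at each pixel. At least three quarters of the blocks give the correct answer. The equations behind (9), solved in order of increasing $\phi$, then determine $f$ on $(1+\delta)\tau Q$. After $O(1+\log s)$ scales we know $f(z)$.

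Finally, we run the procedure from every centre within distance $\lceil4\sqrt{s/\eta}\rceil$ of $z$ and take another majority vote. Most of these centres are good. Whenever a system is unsolvable or a vote has no majority, we assign arbitrary values, which does not affect the argument. We may assume $s\le N^2$, so there are polynomially many linear systems, each of polynomial size. □

## 3 Examples

Table 1 lists three subspaces, each spanned by three atoms in the space of $2\times2$ patches. Each is described by its single annihilating filter. A single patch cannot locate even one impulse in any of them, since any patch can be moved into $V$ by changing any one of its pixels. Their global behaviour is nevertheless very different.

Table 1: Limits for three dictionaries of $2\times2$ patches. In the last column, $\varepsilon>0$ is small and fixed.

| $h_V$ | line factor | zero on $\mathbb T^2$ | removable impulses | $\mathcal E_N(\lfloor\varepsilon N^2\rfloor,\sigma)/\sigma$ |
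|---|---|---|---|---|
| $(1-X)(1-Y)$ | yes | yes | $\Theta(N)$ | $\infty$ |
| $1+X+Y-3XY$ | no | yes | $\Theta(N^2)$ | $e^{\Theta(N)}$ |
| $4+X+Y+XY$ | no | no | $\Theta(N^2)$ | $O(1)$ |

If one atom is deleted from the two-dimensional DCT basis, then $h_V$ is that separable atom. It has a line factor, so only $\Theta(N)$ impulses can be removed. If $V$ is a line-free hyperplane containing the constant patch, then $h_V(1,1)=0$, and the exponential lower bound applies.

Now let $\mathbf D$ be overcomplete. For almost every $\mathbf D$, any $m-1$ atoms span a line-free hyperplane. To see this, take $\mathbf D$ Gaussian, so that the normal of the hyperplane is uniformly distributed. Almost surely its Newton polygon is the full square. By (F1), a line factor would force its first two rows, or its first two columns, to share a root as polynomials. This has probability zero.

Add to (2) the requirement that all $\mathbf x_z$ together use at most $m-1$ atoms, and assume that the clean image satisfies it. Since Proposition 1(i) allows $V\ne V'$, a constant fraction of impulses is removed from $B_{N/2}$ without knowing which atoms are used. With $m$ independent atoms every image would be admissible, so $m-1$ is optimal.

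The width $\sqrt s$ of the excluded frame cannot be reduced in general. The five-point Laplacian has no line factor: such a factor would be diagonal by (F1), but the central coefficient is alone on both its diagonals. Let $g=0$ for $z_1+z_2<2(N-k)$, let $g=(-1)^{z_1}$ on the next diagonal, and continue $g$ harmonically one diagonal at a time. It has $O(k^2)$ nonzero values in $B_N$ and is nonzero at $(N-k,N-k)$.

The fraction of removable impulses must also depend on the patch size. The filter $1+X^{w-1}+Y^{w-1}$ has a triangular Newton polygon, and hence no line factor. It annihilates the image that equals $(-1/2)^{i+j}$ at $(w-1)(i,j)$ and zero elsewhere. For this subspace, no estimator tolerates more than a fraction $O(1/m)$ as $N\to\infty$.

## 4 Conclusions

For images whose patches share a proper subspace, we have found the order of the gain available from the global regularization mentioned in [6]. Away from the border, the number of removable adversarial impulses rises from a constant to order $N$ when the annihilating filters share a line factor, and to order $N^2$ otherwise. In the second case, with a small fixed fraction of impulses, the gain survives dense noise exactly when $h_V$ has no zero on the unit torus. When it has one, the exponential instability affects every estimator.

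The results do not cover images whose patches use varying atoms that together span the whole patch space. They also do not show that mixed soft-hard thresholding finds a global minimizer of (2). Our constants are not optimized, and we do not know whether the worst-case removable fraction for line-free subspaces is of order $1/m$.
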